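# On the Complexity of Stochastic Compositional Minimax Optimization with Reverse-Mode Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic compositional gradient descent ascent method (SCGDA) solves nonconvex-strongly-concave compositional minimax problems with $O(\kappa^4/\epsilon^4)$ samples. It evaluates each inner sample at one point and uses Jacobians only through transposed products, as backpropagation does. We determine how many inner values such *reverse-mode* methods need. Under smoothness, bounded gradients in the spectral norm and bounded variance, the dimension-free complexity is $\Theta(\kappa^{5/4}/\epsilon^{7/2})$, provided that $\kappa\ge2$ and $\kappa\epsilon^2\log^4(2/\epsilon)$ is below a constant. The lower bound covers all randomized reverse-mode algorithms, even when the outer function is known and all derivatives are exact. The inner dimension of the hard instance grows linearly with the query budget. A new method attains the bound, using in addition $\tilde O(1/\epsilon^4)$ stochastic transposed products and $\tilde O(\kappa/\epsilon^4)$ stochastic outer gradients.

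## 1 Introduction

Robust learning often pits a model against an adversary who reweights its losses. In policy evaluation and risk-averse learning, these losses are themselves nonlinear functions of an expectation. Together, the two features give the compositional minimax problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathcal Y} f(g(x),y),\qquad g(x)=\mathbb E_\xi[g(x;\xi)]\in\mathbb R^p,\quad f(u,y)=\mathbb E_\zeta[f(u,y;\zeta)],\tag{1}$$

where $\mathcal Y$ is convex and compact and $f$ is strongly concave in $y$, with condition number $\kappa$.

[Gao et al., 2021] proposed SCGDA for Eq. (1) and proved that $O(\kappa^4/\epsilon^4)$ samples give an $\epsilon$-stationary point. A distinctive step of their method is to keep a moving average of the Jacobian $\nabla g$, alongside the usual average of $g$. However, this matrix enters the updates only through products $\nabla g^Tw$.

This matters for tracking $g$. A forward product $\nabla g(x)d$ predicts how the whole vector $g$ changes along a step $d$. A transposed product describes only the scalar function $\langle w,g\rangle$. In high dimension, a method like SCGDA must therefore learn from noisy values in which direction $g$ has moved. We ask how many values this takes, allowing any step sizes, batch sizes, momentum and query points.

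The answer has a simple interpretation. The iterates travel a distance of order $1/\epsilon$, and $g$ must be known along the way to accuracy $\delta=\epsilon/\sqrt\kappa$. Smoothness lets an estimate be carried over a distance $\sqrt\delta$, and renewing it costs $1/\delta^2$ values. The total is $\epsilon^{-1}\delta^{-5/2}=\kappa^{5/4}\epsilon^{-7/2}$. We prove that this count is correct. Under Assumptions 1–4 below, our contributions are as follows:

- For $\kappa\le\epsilon^{-2}$, we give a reverse-mode method that uses $O(\kappa^{5/4}/\epsilon^{7/2})+\tilde O(\kappa^2/\epsilon^2)$ inner values. It never reuses a sample and needs no smoothness of the sampled gradients.
- For $2\le\kappa\le c\epsilon^{-2}$, we prove that every randomized reverse-mode method needs $\Omega(\kappa^{5/4}/\epsilon^{7/2})$ inner values in high dimension. This includes SCGDA under every tuning.
- As a special case, the dimension-free reverse-mode value complexity of smooth compositional minimization is $\Theta(\epsilon^{-7/2})$.

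## 2 Related Works

**Minimax optimization problem.** Without composition, SAPD+ [Zhang et al., 2022] has leading complexity $O(\kappa/\epsilon^4)$. This rate was recently shown to be optimal [Zhou, 2026; Zhang et al., 2026; Wu et al., 2026]. Those lower bounds count noisy gradients of the saddle function. They do not transfer to inner values, for which Theorem 1 gives a smaller count.

For Eq. (1), SCGDA and CODA-Primal [Deng et al., 2024] use $O(\kappa^4/\epsilon^4)$ samples. With smooth samples that can be evaluated at two points, [Liu et al., 2023] obtained $O(\kappa^3/\epsilon^3)$ and [Zhang and Gao, 2025] obtained $O(\kappa^{3/2}/\epsilon^3)$. For merely concave problems, [Zhang et al., 2027] count the oracles separately, again with a two-point tracker. Two-point methods lie outside our model.

**Compositional minimization problem.** SCGD, its accelerated variants [Wang et al., 2017a; Wang et al., 2017b] and NASA [Ghadimi et al., 2020] are reverse-mode methods. The best of their nonconvex guarantees is $O(1/\epsilon^4)$ values.

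Our upper bound builds on several known ideas. The extrapolated estimator is due to [Wang et al., 2017a]. [Cutkosky and Mehta, 2020] combined the same kind of extrapolation, applied to gradients, with normalized steps. They obtained the exponent $7/2$ for minimization with a Lipschitz Hessian. We also use the Moreau envelope [Davis and Drusvyatskiy, 2019], growing regularization [Allen-Zhu, 2018], and a coarse phase followed by a final refinement [Zhang et al., 2022; Wu et al., 2026]. The additional ingredient is a second extrapolation scale inside the proximal solver, which makes the estimation error proportional to the step.

**Lower bound techniques.** Chains of random hidden directions come from [Carmon et al., 2020; Arjevani et al., 2023]. Coupling with a simulated oracle is standard; see, for example, [Wu et al., 2026]. A Huber outer function appears in the convex lower bound of [Wang and Yang, 2023]. Left and right matrix-vector queries are separated for linear-algebra tasks in [Sun et al., 2019]. Our chain differs from the stochastic chains above in that its derivatives are exact: each new direction is exposed only through the value of $g$.

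## 3 Extrapolated Proximal Descent Ascent Method

In this section, we define the oracle model, describe the method and state both bounds.

**Definition 1.** A *reverse-mode algorithm* is a possibly randomized, adaptive algorithm that accesses Eq. (1) through three kinds of queries.

- A *value query* at $x$ returns $g(x;\xi)$ for a fresh sample $\xi$.
- A *product query* at $(x,w)$ returns $\nabla g(x;\xi)^Tw$, where $\xi$ is fresh or was drawn earlier.
- An *outer query* at $(u,y)$ returns $\nabla f(u,y;\zeta)$ for a fresh sample $\zeta$.

SCGDA is such an algorithm. Its matrix $u_t'$ is a linear combination of past Jacobians, so $(u_t')^Tw$ is a combination of product queries. Our lower bound also grants its exact initialization for free.

The basic tool of our method is the following estimator. Given an estimate $u$ of $g(x)$, a step $d$ and $\theta\in(0,1]$, we estimate $g(x+d)$ by

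$$\mathcal E(x,u,d;\theta,B)=(1-\theta)u+\frac{\theta}{B}\sum_{i=1}^B g(x+d/\theta;\xi_i).\tag{2}$$

Algorithm 1 approximately solves a proximal subproblem at $x$. It takes a routine $Z(d)$ that estimates $g(x+d)$ from fresh samples. Throughout, $\mu=1/\kappa$ and $\mathcal P_{\mathcal Y}$ is the projection onto $\mathcal Y$.

---
**Algorithm 1** $\mathrm{Prox}(x,\rho,\tau,Z)$

**Initialization:** $d_0=0$, any $y_0\in\mathcal Y$, $\gamma=\frac{\mu}{20\rho}$, $B_f=\lceil\rho/\tau^2\rceil$, $B_g=\lceil\mu/\tau^2\rceil$, $n=\lceil160\kappa\log(\kappa\rho/\tau^2)\rceil$.

For $t=0,\dots,n-1$:

1. Set $\hat z_t=Z(d_t)$.
2. Let $w_t$ be the mean of $B_f$ samples of $\nabla_yf(\hat z_t,y_t;\zeta)$. Set $y_{t+1}=\mathcal P_{\mathcal Y}(y_t+w_t/2)$.
3. Let $v_t$ be the mean of $B_g$ independent samples of $\nabla g(x+d_t;\xi)^T\nabla_uf(\hat z_t,y_{t+1};\zeta)$. Set $d_{t+1}=d_t-\gamma(v_t+\rho d_t)$.

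**Return** $(d_n,y_n)$.

---

Algorithm 2 takes normalized steps along these proximal directions and then refines a randomly chosen iterate.

---
**Algorithm 2** Extrapolated Proximal Descent Ascent

**Initialization:** $\tau=\frac{\epsilon}{400}$, $\delta=\frac{\tau}{\sqrt\kappa}$, $\beta=(\kappa\tau^2)^{1/4}$, $h=\frac1{20\sqrt\kappa}$, $K=\lceil\Delta/\tau^2\rceil$, $J=1+\lceil\log_2\kappa\rceil$. Let $u_1$ be the mean of $\lceil\sigma^2/\delta^2\rceil$ values at $x_1$.

**Phase I.** For $k=1,\dots,K$:

1. Define $Z(0)=u_k$ and, for $d\neq0$, $Z(d)=\mathcal E\big(x_k,u_k,d;\min\{1,\|d\|/h\},\lceil400\sigma^2/h^2\rceil\big)$.
2. Compute $(d,y)=\mathrm{Prox}(x_k,8,\tau,Z)$. Set $x_{k+1}=x_k+\tau d/\|d\|$, with $0/0=0$.
3. Set $u_{k+1}=\mathcal E\big(x_k,u_k,x_{k+1}-x_k;\beta,\lceil\beta\sigma^2/\delta^2\rceil\big)$.

**Phase II.** Draw $\tilde x_0$ uniformly from $x_1,\dots,x_K$. For $j=0,\dots,J-1$:

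1. Set $\rho_j=2^{j+3}$. Let $Z(d)$ be the mean of $\lceil\rho_j\sigma^2J^2/\tau^2\rceil$ values at $\tilde x_j+d$.
2. Compute $(d,y)=\mathrm{Prox}(\tilde x_j,\rho_j,\tau/J,Z)$. Set $\tilde x_{j+1}=\tilde x_j+d$.

**Return** $\hat x=\tilde x_J$ and the last dual point $\hat y=y$.

---

We use the assumptions of [Gao et al., 2021], with the smoothness and gradient constants set to one. Matrix norms are spectral. The conditions on $f$ are imposed for all $u\in\mathbb R^p$, since estimates of $g$, including those of SCGDA, can leave its range.

**Assumption 1.** *(Smoothness) $\nabla f$ is $1$-Lipschitz on $\mathbb R^p\times\mathcal Y$, and $\nabla g$ is $1$-Lipschitz.*

**Assumption 2.** *(Bounded gradient) $\mathbb E\|\nabla g(x;\xi)\|^2\le1$ and $\mathbb E\|\nabla f(u,y;\zeta)\|^2\le1$ everywhere.*

**Assumption 3.** *(Bounded variance) Sampled values and derivatives are unbiased, and $\mathbb E\|g(x;\xi)-g(x)\|^2\le\sigma^2$, where $\sigma\ge1$.*

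**Assumption 4.** *(Strong concavity) Each $f(u,\cdot)$ is $\mu$-strongly concave on $\mathcal Y$, where $\kappa=1/\mu\ge2$.*

Let $\Phi(x)=\max_{y\in\mathcal Y}f(g(x),y)$, with maximizer $y^*(x)$. We assume $\Phi(x_1)-\inf\Phi\le\Delta$, where $\Delta\ge1$. The notation $\tilde O$ hides powers of $\log(2/\epsilon)$.

**Theorem 1.** *Given Assumptions 1–4 and $\kappa\epsilon^2\le1$, the output of Algorithm 2 satisfies*

$$\mathbb E\big[\|\nabla\Phi(\hat x)\|+\|\hat y-y^*(\hat x)\|\big]\le\epsilon .$$

*The algorithm makes $\tilde O(\Delta/\epsilon^4)$ product queries and $\tilde O(\Delta\kappa/\epsilon^4)$ outer queries. Its number of value queries is*

$$O\Big(\frac{\Delta\sigma^2\kappa^{5/4}}{\epsilon^{7/2}}+\frac{\Delta\sigma^2\kappa^2}{\epsilon^2}\log^3\frac2\epsilon\Big).\tag{3}$$

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge2$, $\Delta,\sigma\ge1$, $\kappa\epsilon^2\Delta^4\le c$, and*

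$$N=\big\lfloor c\,\Delta\sigma^2\kappa^{5/4}\epsilon^{-7/2}\big\rfloor .$$

*Let $Q\ge1$ be arbitrary. For every reverse-mode algorithm that makes at most $N$ value queries and $Q$ product queries, there is an instance satisfying Assumptions 1–4, with initial gap at most $\Delta$ and $p=O(N+Q)$, on which $\mathbb E\|\nabla\Phi(\hat x)\|\ge2\epsilon$.*

*The instance has additive Gaussian value noise, so all products are exact. The bound holds even if the algorithm is given $f$, $g(x_1)$, $\nabla g(x_1)$ and $y^*(x_1)$.*

The ratio of the second term of Eq. (3) to the first is $(\kappa\epsilon^2)^{3/4}\log^3(2/\epsilon)$. Hence the theorems match up to constants whenever $\kappa\epsilon^2\max\{\Delta,\log(2/\epsilon)\}^4\le c$. If $\Delta=\sigma=1$ and $\epsilon^{-2/5}\le\kappa\le c\epsilon^{-2}$, then $\epsilon^{-4}\le\kappa^{5/4}\epsilon^{-7/2}$. In that range, Algorithm 2 is also optimal up to logarithms for values and products counted together.

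The theorems also cover compositional minimization of $F(g(x))$, where $F$ is $1$-Lipschitz and $1$-smooth. For the upper bound, take $\mathcal Y=\{0\}$. For the lower bound, take $\kappa=2$ and the function $F$ in Eq. (15). The value complexity is then $\Theta(\Delta\sigma^2\epsilon^{-7/2})$ for sufficiently small $\epsilon$.

Theorem 2 needs both restrictions in Definition 1. On its instance, evaluating one sample at two points gives $g(x)-g(x_1)$ exactly. Forward products give the same difference to any accuracy by quadrature, with no value query at all.

## 4 Convergence Analysis

In this section, we prove Theorem 1. Write $\phi(x,y)=f(g(x),y)$. Assumptions 1–3 give $\|\nabla_x\phi\|\le1$ and

$$\|\nabla_x\phi(x,y)-\nabla_x\phi(x',y')\|\le2\|x-x'\|+\|y-y'\|.\tag{4}$$

Thus $\Phi$ is $1$-Lipschitz and $\Phi+\|\cdot\|^2$ is convex. By strong concavity, $y^*$ is $\kappa$-Lipschitz, so $\nabla\Phi(x)=\nabla_x\phi(x,y^*(x))$ is $3\kappa$-Lipschitz. Strong concavity and $\|\nabla_yf\|\le1$ also give $\operatorname{diam}\mathcal Y\le2\kappa$.

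For $\rho\ge8$, define

$$\bar d=\arg\min_d\Big\{\Phi(x+d)+\frac\rho2\|d\|^2\Big\},\qquad \bar y=y^*(x+\bar d),\qquad G_\rho(x)=-\rho\bar d=\nabla\Phi(x+\bar d).$$

The first two lemmas control the estimates of $g$.

**Lemma 1.** *The estimator in Eq. (2) satisfies $\mathcal E-g(x+d)=(1-\theta)(u-g(x))+b+\nu$, where $b$ is deterministic given the inputs and*

$$\|b\|\le\frac{1-\theta}{2\theta}\|d\|^2,\qquad\mathbb E\nu=0,\qquad\mathbb E\|\nu\|^2\le\frac{\theta^2\sigma^2}B .$$

*Proof.* Let $\nu$ be the sampling error, so that $b=(1-\theta)g(x)+\theta g(x+d/\theta)-g(x+d)$. Expand the first two terms around $x+d$. The linear parts cancel, and the remainders total at most $\frac12\|d\|^2\big[(1-\theta)+(1-\theta)^2/\theta\big]=\frac{1-\theta}{2\theta}\|d\|^2$. □

**Lemma 2.** *In Phase I, $e_k=u_k-g(x_k)$ satisfies $\mathbb E\|e_k\|\le3\delta/2$.*

*Proof.* Lemma 1 gives $e_{k+1}=(1-\beta)e_k+b_k+\nu_k$. Here $\|b_k\|\le\tau^2/(2\beta)$, and the $\nu_k$ are martingale differences with $\mathbb E\|\nu_k\|^2\le\beta\delta^2$. After unrolling, the terms $b_k$ contribute at most $\tau^2/(2\beta^2)=\delta/2$. The remaining part obeys $m_1=e_1$ and $m_{k+1}=(1-\beta)m_k+\nu_k$. By induction, $\mathbb E\|m_k\|^2\le\delta^2$. □

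The next lemma shows that the solver pays a factor $\kappa$ for the bias of $Z$, but not for its variance.

**Lemma 3.** *Let $\rho\ge8$ and $\tau\le1$. Suppose that for some $0\le a\le1/12$, some $\omega\ge0$ and all $d$,*

$$\chi(d):=\kappa\|\mathbb EZ(d)-g(x+d)\|^2+\mathbb E\|Z(d)-\mathbb EZ(d)\|^2\le a\|d\|^2+\omega .$$

*Then Algorithm 1 satisfies*

$$\rho^2\,\mathbb E\|d_n-\bar d\|^2+\frac{\rho\mu}{10}\,\mathbb E\|y_n-\bar y\|^2\le9\tau^2+12a\|G_\rho(x)\|^2+48\rho\omega .\tag{5}$$

*Proof.* Let $\mathcal L(d,y)=\phi(x+d,y)+\frac\rho2\|d\|^2$. This function is $(\rho-2)$-strongly convex in $d$ and has the saddle point $(\bar d,\bar y)$.

Condition on the history before step $t$. Drop the index $t$ and mark the next iterates by $+$. Put

$$X=\|d-\bar d\|^2,\qquad Y=\|y-\bar y\|^2,\qquad z=g(x+d),\qquad b=\mathbb E\hat z-z .$$

Both $\mathbb E\|\hat z-z\|^2$ and $\kappa\|b\|^2$ are at most $\chi=\chi(d)$.

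*Ascent step.* The function $\psi=f(\cdot,\bar y)-f(\cdot,y)$ has a $2$-Lipschitz gradient of norm at most $\sqrt Y$. Hence

$$\mathbb E\psi(\hat z)\ge\psi(z)-\|b\|\sqrt Y-\chi\ge\psi(z)-\tfrac\mu4Y-2\chi .$$

Strong concavity at $\hat z$ now gives

$$\mathbb E\langle w,\bar y-y\rangle\ge\mathbb E\psi(\hat z)+\tfrac\mu2Y\ge f(z,\bar y)-f(z,y)+\tfrac\mu4Y-2\chi .\tag{6}$$

The projection inequality gives $\langle w,\bar y-y^+\rangle\le Y-Y^+-\|y^+-y\|^2$. Smoothness and Young's inequality give

$$\langle w,y^+-y\rangle\le f(z,y^+)-f(z,y)+\|y^+-y\|^2+\tfrac12\|w-\nabla_yf(z,y)\|^2 .$$

Add these two bounds, and use Eq. (6) and $\mathbb E\|w-\nabla_yf(z,y)\|^2\le\chi+1/B_f$. We obtain

$$\mathbb E[\mathcal L(d,\bar y)-\mathcal L(d,y^+)]\le\big(1-\tfrac\mu4\big)Y-\mathbb EY^++\tfrac52\chi+\tfrac1{2B_f}.\tag{7}$$

*Descent step.* Write $v+\rho d=\nabla_d\mathcal L(d,y^+)+e+\nu$. Here $\|e\|\le\|\hat z-z\|$, and given $(\hat z,y^+)$, the noise $\nu$ is centered with second moment at most $1/B_g$. Strong convexity, $|\langle e,d-\bar d\rangle|\le X+\|e\|^2/4$ and $\rho\ge8$ give

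$$\mathbb E\langle v+\rho d,d-\bar d\rangle\ge\mathbb E[\mathcal L(d,y^+)-\mathcal L(\bar d,y^+)]+\tfrac\rho4X-\tfrac14\chi .$$

Since $\nabla_d\mathcal L(\bar d,\bar y)=0$, Eq. (4) gives

$$\mathbb E\|v+\rho d\|^2\le5\rho^2X+3\mathbb EY^++3\chi+1/B_g .$$

Expanding $X^+$ and using $\gamma=\mu/(20\rho)$, we obtain

$$\mathbb E[\mathcal L(d,y^+)-\mathcal L(\bar d,y^+)]\le10\kappa\rho(X-\mathbb EX^+)-\tfrac\rho8X+\tfrac\mu{100}\mathbb EY^++\tfrac12\chi+\tfrac\gamma{2B_g}.\tag{8}$$

*Lyapunov function.* The left sides of Eqs. (7) and (8) sum to $\mathbb E[\mathcal L(d,\bar y)-\mathcal L(\bar d,y^+)]\ge\frac\mu2\mathbb EY^+$. Moreover, $3\chi\le\frac\rho{16}X+6a\|\bar d\|^2+3\omega$. Therefore $P=10\rho X+\mu Y$ satisfies

$$\kappa\,\mathbb EP^+\le\Big(\kappa-\frac1{160}\Big)P+6a\|\bar d\|^2+3\omega+\frac{21\tau^2}{40\rho}.$$

We have $P_0\le10/\rho+4\kappa\le6\kappa$. Unrolling over $n$ steps gives

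$$\mathbb EP_n\le90\tau^2/\rho+960a\|\bar d\|^2+480\omega .$$

Multiplying by $\rho/10$ and using $\rho\ge8$ proves Eq. (5). □

With these lemmas, we can prove the upper bound.

*Proof of Theorem 1.* **Phase I.** By Lemma 1, $Z(d)$ has bias at most $\|e_k\|+h\|d\|/2$ and variance at most $\|d\|^2/400$. Thus Lemma 3 applies with $a=1/200$ and $\omega=2\kappa\|e_k\|^2$. Write $G^k=G_8(x_k)$ and $\hat G^k=-8d$, where $d$ is the output of Algorithm 1. Conditionally on the history,

$$\mathbb E\|\hat G^k-G^k\|\le\tfrac14\|G^k\|+3\tau+28\sqrt\kappa\|e_k\| .\tag{9}$$

Let $\Phi_8(x)=\min_d\{\Phi(x+d)+4\|d\|^2\}$. Using the proximal point of $x_k$ as a candidate for $x_{k+1}$, we get

$$\begin{aligned}\Phi_8(x_{k+1})&\le\Phi_8(x_k)+\langle G^k,x_{k+1}-x_k\rangle+4\tau^2\\&\le\Phi_8(x_k)-\tau\|G^k\|+2\tau\|\hat G^k-G^k\|+4\tau^2 .\end{aligned}$$

By Eq. (9) and Lemma 2,

$$\mathbb E\Phi_8(x_{k+1})\le\mathbb E\Phi_8(x_k)-\tfrac\tau2\mathbb E\|G^k\|+94\tau^2 .$$

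Since $\inf\Phi\le\Phi_8\le\Phi$, summing over $k$ gives $\mathbb E\|G_8(\tilde x_0)\|\le190\tau$.

**Phase II.** Fix $x$, $d$ and $\rho$. The function $\Phi+\rho\|\cdot-(x+d)\|^2$ is $(2\rho-2)$-strongly convex. Its gradient at $x+\bar d$ has norm at most $\|G_\rho(x)\|+2\rho\|d-\bar d\|$. Dividing by $2\rho-2$ bounds the distance from $x+\bar d$ to its minimizer, so

$$\|G_{2\rho}(x+d)\|\le\frac{\rho}{\rho-1}\big(\|G_\rho(x)\|+4\rho\|d-\bar d\|\big).\tag{10}$$

In round $j$, Lemma 3 applies with $a=0$ and $\omega=\tau^2/(J^2\rho_j)$. The right side of Eq. (5) is at most $64\tau^2/J^2$, so $\rho_j\mathbb E\|d-\bar d\|\le8\tau/J$. Since $\prod_j\rho_j/(\rho_j-1)\le4/3$, Eq. (10) gives

$$\mathbb E\|G_{\rho_{J-1}}(\tilde x_{J-1})\|\le\tfrac43(190+32)\tau=296\tau .$$

In the last round $\rho_{J-1}\ge8\kappa$, so Eq. (5) gives $\kappa\mathbb E\|d-\bar d\|\le\tau$ and $\mathbb E\|\hat y-\bar y\|\le9\tau$. The Lipschitz bounds on $\nabla\Phi$ and $y^*$ then yield

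$$\mathbb E\big[\|\nabla\Phi(\hat x)\|+\|\hat y-y^*(\hat x)\|\big]\le(296+3+9+1)\tau\le\epsilon .$$

**Query counts.** Every call to Algorithm 1 has $n=O(\kappa\log(2/\epsilon))$. The value queries are used as follows:

- The estimates $u_k$ use $O\big((1+K\beta)\sigma^2/\delta^2\big)=O(\Delta\sigma^2\kappa^{5/4}\epsilon^{-7/2})$ values.
- The solver calls in Phase I use $O(Kn\kappa\sigma^2)$ values.
- Phase II uses $O(n\kappa\sigma^2J^2/\tau^2)$ values.

These sum to Eq. (3). Finally, $\mu/\tau^2\ge1$, so each of the $K+J$ calls makes $\tilde O(\epsilon^{-2})$ product queries and $\tilde O(\kappa\epsilon^{-2})$ outer queries. □

## 5 Lower Bound Analysis

In this section, we prove Theorem 2. Its auxiliary notation is independent of Section 4.

The instance is a chain of $T$ links with hidden directions $v_1,\dots,v_T$. Completing link $i$ shifts the value of $g$ slightly along $v_{i+1}$. The maximization amplifies this shift and forces link $i+1$ to be completed as well. A product query, however, sees only one inner product with $v_{i+1}$.

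### 5.1 The Chain

Let $V=[v_1,\dots,v_T]\in\mathbb R^{m\times T}$, with $m\ge T$. Call $V$ *regular* if all its singular values lie in $[0.9,1.1]$. Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $S'\le2$. Set

$$M=60,\qquad D=6000,\qquad R=6D,$$

and let $\Lambda\ge6RD$. Define the ramp

$$\Gamma(a)=\int_0^a[S(a')-S(a'-3\Lambda)]\,da' .$$

It vanishes for $a\le0$ and satisfies $0\le\Gamma\le3\Lambda$ and $0\le\Gamma'\le1$. Moreover, $\Gamma'=1$ on $[1,3\Lambda]$.

For $t\in\mathbb R^m$, let

$$r(t)=\sqrt{1+\|t\|^2},\qquad q_i(t)=2\langle t,v_i\rangle-r(t).$$

The variables of the chain are $t_1,\dots,t_T,z\in\mathbb R^m$. With $s_0=1$ and $s_{T+1}=0$, define for $1\le i\le T$

$$s_i=S\big(q_i(t_i)/\Lambda-1\big),\qquad b_i=S(q_i(z))+s_{i+1},\qquad a_i=q_i(t_i)+Mb_i .$$

Here $s_i$ records whether link $i$ is complete, and $b_i\in[0,2]$ triggers it. Finally, let

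$$U=\sum_{i=1}^T\big[r(t_i)-3\Gamma(a_i)\big],\qquad W=z-R\sum_{i=1}^T(s_{i-1}-s_i)v_i,\qquad\Psi=U+H(W).\tag{11}$$

The Huber function $H(e)=\max_{\|y\|\le D}\{\langle y,e\rangle-\frac12\|y\|^2\}$ has as its gradient the projection onto the ball of radius $D$.

For regular $V$ and $\bar v_i=v_i/\|v_i\|$, we have

$$|q_i|\le4r,\qquad\|\nabla q_i\|\le4,\qquad\|\nabla^2q_i\|\le1/r,\qquad\langle\nabla q_i,\bar v_i\rangle\ge0.8 .\tag{12}$$

Also, the set $I(z)=\{i:q_i(z)>0\}$ has at most four elements. Indeed, each of its indices has $\langle z,v_i\rangle>\|z\|/2$, while $\sum_i\langle z,v_i\rangle^2\le1.21\|z\|^2$.

**Lemma 4.** *If $V$ is regular and $q_T(t_T)\le0$, then $\|\nabla\Psi\|\ge1/2$.*

*Proof.* Suppose that $\|\nabla\Psi\|<1/2$. The partial derivative of $\Psi$ with respect to $s_i$ has magnitude at most $2.2RD+3M\le3RD$. Therefore

$$\nabla_{t_i}\Psi=\frac{t_i}{r(t_i)}-c_i\nabla q_i(t_i),\qquad c_i=3\Gamma'(a_i)+\eta_i ,$$

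where $|\eta_i|\le6RD/\Lambda\le1$, and $\eta_i=0$ when $q_i(t_i)\le\Lambda$.

If $a_i\in[1,3\Lambda]$, then $c_i\ge2$, and Eq. (12) gives $\langle\nabla_{t_i}\Psi,\bar v_i\rangle\le-0.6$. This is impossible, so

$$a_i\notin[1,3\Lambda]\quad\text{for every }i.\tag{13}$$

As $0\le Mb_i\le\Lambda$, every link is of one of two kinds. It is either *complete*, with $q_i(t_i)\ge2\Lambda$ and $s_i=1$, or *idle*, with $q_i(t_i)<1$ and $s_i=0$.

Consider an idle link and write $r=r(t_i)$. Then $c_i\in[0,3]$, and

$$\frac r2\ge\langle\nabla_{t_i}\Psi,t_i\rangle=r-\frac1r-c_i\Big(q_i(t_i)+\frac1r\Big)\ge r-7 .$$

Hence $r\le14$ and $q_i(t_i)\ge-56$. If $b_i\ge1$, then $a_i\in[4,121]$, contrary to Eq. (13). So every idle link has $b_i<1$.

Since $b_i\ge s_{i+1}$, the successor of an idle link is idle. Link $T$ is idle by hypothesis. Let $j$ be the first idle link. Then exactly the links before $j$ are complete, so $W=z-Rv_j$.

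Now $\|\nabla_zU\|\le|I(z)|\cdot3M\cdot2\cdot4\le5760$. Thus $\|\nabla H(W)\|=\|\nabla_z\Psi-\nabla_zU\|<D$, which implies $\|z-Rv_j\|<D$. It follows that

$$q_j(z)\ge q_j(Rv_j)-4D\ge0.72R-1-4D\ge1 .$$

Hence $b_j\ge1$ at an idle link, a contradiction. □

The next lemma bounds the derivatives. The factor $\Lambda^{-2}$ in the last bound determines the exponents in Theorem 2.

**Lemma 5.** *There is an absolute constant $C$ such that, for regular $V$, the first and second derivatives along any unit direction satisfy*

$$|\dot U|\le C\sqrt T,\qquad|\ddot U|\le C,\qquad\|\dot W\|\le C,\qquad\|\ddot W\|\le C/\Lambda^2 .$$

*Moreover, $\Psi(0)-\inf\Psi\le10T\Lambda$.*

*Proof.* Let the direction be $(\dot t_1,\dots,\dot t_T,\dot z)$, and put $\dot t_{T+1}=0$. The derivatives of $s_i$ vanish unless $q_i(t_i)\ge\Lambda$. In that case $r(t_i)\ge\Lambda/4$, so $\|\nabla^2q_i(t_i)\|\le4/\Lambda$. Hence

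$$|\dot s_i|=O(\|\dot t_i\|/\Lambda),\qquad|\ddot s_i|=O(\|\dot t_i\|^2/\Lambda^2).$$

Together with $\|V\|\le1.1$, this proves the bounds on $W$.

Put $\lambda_i=\|\dot t_i\|+\|\dot t_{i+1}\|+\mathbf 1_{i\in I(z)}\|\dot z\|$. The $i$-th term of $U$ has first derivative $O(\lambda_i)$ and second derivative $O(\lambda_i^2)$. Since $|I(z)|\le4$, we have $\sum_i\lambda_i^2=O(1)$, which proves the bounds on $U$.

Finally, $\Psi(0)=T+H(-Rv_1)\le T+1.1RD$, while $\Psi\ge T-9T\Lambda$ everywhere. □

### 5.2 The Minimax Instance

Let $c_0\le1/2$ be a small absolute constant and $A$ a large one. We fix $c_0$ first, then $A$, and last the constant $c$ of Theorem 2. Set

$$\ell=A\epsilon,\qquad E=8A\epsilon^2,\qquad\delta=\frac1{c_0}\sqrt{\frac E\kappa},\qquad\Lambda=(\kappa\epsilon^2)^{-1/4},\qquad T=\Big\lfloor\frac{\Delta}{10E\Lambda}\Big\rfloor .$$

Let $\mathcal Y\subset\mathbb R^m$ be the ball centered at the origin with radius $r_0=c_0\kappa\delta D=D\sqrt{8A\kappa\epsilon^2}$. For small $c$, the condition $\kappa\epsilon^2\Delta^4\le c$ ensures

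$$\Lambda\ge\max\{6RD,\Delta\},\qquad T\ge2,\qquad r_0\le1,\qquad 10R\delta\le1 .$$

Write $x=\ell\,(t_1,\dots,t_T,z)$ and take $x_1=0$. The inner function, with $p=m+1$, is

$$g(x)=\big(EU/c_0,\ \delta W\big),\qquad g(x;\xi)=g(x)+(0,\xi),\qquad\xi\sim\mathcal N(0,\sigma^2I_m/m).$$

To keep $\nabla_yf$ bounded, we clip the argument of the outer function. Let $\pi(a)=\int_0^a[1-S(a'-1)]\,da'$. It equals $a$ on $[0,1]$, lies in $[1,2]$ afterwards, and is constant on $[2,\infty)$. Let $\varphi(e)=\pi(\|e\|)e/\|e\|$, with $\varphi(0)=0$. For $u=(u_0,u_1)\in\mathbb R\times\mathbb R^m$, define the deterministic outer function

$$f(u,y)=c_0\Big[u_0+\langle y,\varphi(u_1)\rangle+r_0\big(\|u_1\|-\pi(\|u_1\|)\big)\Big]-\frac\mu2\|y\|^2 .\tag{14}$$

Note that $f$ does not depend on $V$.

**Lemma 6.** *For regular $V$, this instance satisfies Assumptions 1–4 and has initial gap at most $\Delta$. Moreover, $\|\nabla\Phi(x)\|\ge4\epsilon$ whenever $q_T(t_T)\le0$.*

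*Proof.* On $\mathbb R^p\times\mathcal Y$, the bracket in Eq. (14) has gradient and Hessian bounded by an absolute constant. Since $\mu\le1/2$ and $r_0\le1$, a small $c_0$ gives $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le1$. Strong concavity and the variance bound are immediate.

We have $\epsilon^2T\le\Delta/(80A\Lambda)\le1/A$ and $\epsilon\sqrt\kappa\,\Lambda^2=1$. By Lemma 5, along any unit direction,

$$\|\dot g\|=O\Big(\frac{E\sqrt T+\delta}{\ell}\Big)=O(A^{-1/2}),\qquad\|\ddot g\|=O\Big(\frac E{\ell^2}+\frac\delta{\ell^2\Lambda^2}\Big)=O(A^{-1}).$$

Both are at most one for large $A$. For each unit vector $w$, the Hessian of $\langle w,g\rangle$ is symmetric and hence has norm at most one. So $\nabla g$ is $1$-Lipschitz.

The function $e\mapsto\max_{y\in\mathcal Y}\{c_0\langle y,e\rangle-\frac\mu2\|y\|^2\}$ equals $EH(e/\delta)$. For $\|e\|\ge\delta D$, it is affine in $\|e\|$ with slope $c_0r_0$. Since $\delta D\le1$, the last term of the bracket exactly compensates for the clipping. Hence

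$$F(u):=\max_{y\in\mathcal Y}f(u,y)=c_0u_0+EH(u_1/\delta),\qquad\Phi(x)=E\,\Psi(x/\ell).\tag{15}$$

The remaining claims follow from Lemmas 4 and 5, because $E/(2\ell)=4\epsilon$ and $10ET\Lambda\le\Delta$. □

The function $F$ is $1$-Lipschitz and $c_0^2\kappa$-smooth. For $\kappa=2$, this justifies the statement on compositional minimization in Section 3.

### 5.3 Proof of Theorem 2

Draw $v_1,\dots,v_T$ independently from $\mathcal N(0,I_m/m)$, and reveal $v_1$ to the algorithm. This determines $g(0)$, $\nabla g(0)$ and $y^*(0)$. Put

$$\alpha=R\delta,\qquad N_0=\Big\lfloor\frac{\sigma^2}{100\alpha^2}\Big\rfloor\ge1 .$$

Then

$$(T-1)N_0=\Omega\Big(\frac{\Delta}{\epsilon^2\Lambda}\cdot\frac{\sigma^2\kappa}{\epsilon^2}\Big)=\Omega\big(\Delta\sigma^2\kappa^{5/4}\epsilon^{-7/2}\big),$$

with an implied constant that does not depend on $c$. So $N<(T-1)N_0$ for small $c$. We may assume that the algorithm makes exactly $N$ value queries, and we treat its output as a final, unanswered query.

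A query belongs to *stage* $k$ if the number of value queries answered before it lies in $[(k-1)N_0,kN_0)$. All queries belong to stages $1,\dots,T-1$.

**Step 1: locality.** Call $x$ *$k$-safe* if $q_i(t_i)<0$ and $q_i(z)<0$ for all $i>k$. Let $g^{[k]}$ be the function obtained from $g$ by replacing $v_{k+1},\dots,v_T$ with zero. On the open set of $k$-safe points, $s_i=b_i=\Gamma(a_i)=0$ for $i>k$. Therefore, on this set,

$$g(x)=g^{[k]}(x)-\big(0,\ \alpha s_k(x)v_{k+1}\big).\tag{16}$$

**Step 2: a simulated run.** For $2\le i\le T$ and $1\le j\le N_0$, let $\xi_{ij}$ and $\xi'_{ij}$ be independent copies of $\xi$. Set $O_{ij}=\alpha v_i+\xi_{ij}$. In stage $k$, answer the $j$-th value query, made at $x$, by

$$g^{[k]}(x)-\Big(0,\ s_k(x)O_{k+1,j}+\sqrt{1-s_k(x)^2}\;\xi'_{k+1,j}\Big).$$

Answer a product query at $(x,w)$, where $w=(w_0,w_1)$, by

$$\nabla g^{[k]}(x)^Tw-\alpha\langle w_1,v_{k+1}\rangle\nabla s_k(x).$$

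Given $V$, the algorithm's random seed and the past, the vector $-s_k\xi_{k+1,j}-\sqrt{1-s_k^2}\,\xi'_{k+1,j}$ has the law of $\xi$. These vectors are therefore i.i.d. and independent of $V$ and the seed. Use them as the noise of the true run. By Eq. (16) and induction over the queries, the two runs coincide whenever every simulated query in each stage $k$ is $k$-safe.

**Step 3: the simulated queries are safe.** Fix $i\ge2$. Write $v_i=\hat v_i+\tilde v_i$, where $\hat v_i=\mathbb E[v_i\mid O_{i1},\dots,O_{iN_0}]$. Gaussian conditioning gives

$$\hat v_i\sim\mathcal N\Big(0,\frac{\vartheta}{m}I_m\Big),\qquad\tilde v_i\sim\mathcal N\Big(0,\frac{1-\vartheta}mI_m\Big),\qquad\vartheta=\frac{N_0\alpha^2}{\sigma^2+N_0\alpha^2}\le\frac1{100}.$$

Condition on the seed, on all $O$ and $\xi'$, and on all $v_j$ with $j\ne i$. The vector $\tilde v_i$ is independent of these variables. In stages $k<i$, the simulated answers depend on $\tilde v_i$ only through the inner products $\langle w_1,\tilde v_i\rangle$.

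List in order the vectors $t_i$, $z$ and, where present, $w_1$ from all queries in these stages. The list has at most $m_0=3(N+Q+1)$ entries. Each entry is determined by the inner products of $\tilde v_i$ with earlier entries.

Apply Gram–Schmidt to the list and pad the result to $m_0$ orthonormal vectors. Each new vector is determined by the earlier coordinates of $\tilde v_i$ and is orthogonal to the earlier vectors. By rotational invariance, the $m_0$ coordinates of $\tilde v_i$ are therefore independent $\mathcal N(0,(1-\vartheta)/m)$ variables. If $\Pi_i$ is the projection onto their span, then $\|\Pi_i\tilde v_i\|^2$ has the law of $(1-\vartheta)\chi^2_{m_0}/m$.

Take $m=C'(N+Q+T)$ for a large absolute integer $C'$. Since $T=O(N+1)$, this gives $p=O(N+Q)$. We use a standard bound [Vershynin, 2012, Corollary 5.35]: the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+s$ of $\sqrt a$, except with probability $2e^{-s^2/2}$. Apply it with $s=\sqrt m/20$ to $V$, and with $b=1$ to each $\hat v_i$ and each coordinate vector above. By a union bound, with probability at least $1/2$,

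$$V\text{ is regular},\qquad\|\hat v_i\|\le\tfrac15,\qquad\|\Pi_i\tilde v_i\|\le\tfrac15\qquad(2\le i\le T).$$

On this event, every vector $e$ in the $i$-th list satisfies $\langle e,v_i\rangle\le\frac25\|e\|$, and hence $q_i(e)<0$. Thus all simulated queries in each stage $k$ are $k$-safe.

**Step 4: conclusion.** On the same event, the true and simulated runs coincide. The output lies in a stage $k\le T-1$, so it has $q_T(t_T)<0$. Lemma 6 gives $\|\nabla\Phi(\hat x)\|\ge4\epsilon$. By averaging, there is a fixed regular $V$ for which this happens with probability at least $1/2$. On that instance, $\mathbb E\|\nabla\Phi(\hat x)\|\ge2\epsilon$. □

## 6 Conclusions

We determined how far the inner value count of SCGDA can be improved by methods with the same oracle access. Under Assumptions 1–4 and for sufficiently small $\epsilon$, the dimension-free answer is $\Theta(\Delta\sigma^2\kappa^{5/4}/\epsilon^{7/2})$. A further improvement requires additional access, such as forward products or repeated evaluation of one sample, or additional structure.

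Our lower bound concerns value queries, and we prove no separate lower bound for products or outer gradients. The hard instance is high-dimensional, and its Jacobian is bounded in the spectral norm only. The complexity for fixed inner dimension, or under a Frobenius bound on the Jacobian, is not settled here.

## References

[Allen-Zhu, 2018] Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

[Arjevani et al., 2023] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199:165–214, 2023.

[Carmon et al., 2020] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[Cutkosky and Mehta, 2020] A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

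[Davis and Drusvyatskiy, 2019] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1), 2019.

[Deng et al., 2024] Y. Deng, F. Qiao, and M. Mahdavi. Stochastic compositional minimax optimization with provable convergence guarantees. arXiv:2408.12505.

[Gao et al., 2021] H. Gao, X. Wang, L. Luo, and X. Shi. On the convergence of stochastic compositional gradient descent ascent method. *IJCAI*, 2021.

[Ghadimi et al., 2020] S. Ghadimi, A. Ruszczyński, and M. Wang. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM Journal on Optimization*, 30(1), 2020.

[Liu et al., 2023] J. Liu, X. Pan, J. Duan, H. Li, Y. Li, and Z. Qu. Faster stochastic variance reduction methods for compositional minimax optimization. arXiv:2308.09604.

[Sun et al., 2019] X. Sun, D. Woodruff, G. Yang, and J. Zhang. Querying a matrix through matrix-vector products. *ICALP*, 2019.

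[Vershynin, 2012] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[Wang and Yang, 2023] B. Wang and T. Yang. A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization. arXiv:2312.02277.

[Wang et al., 2017a] M. Wang, E. Fang, and H. Liu. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 161:419–449, 2017.

[Wang et al., 2017b] M. Wang, J. Liu, and E. Fang. Accelerating stochastic composition optimization. *JMLR*, 18, 2017.

[Wu et al., 2026] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Sharp fresh-gradient complexity of nonconvex-strongly-concave minimax optimization. arXiv:2610.00229.

[Zhang and Gao, 2025] X. Zhang and H. Gao. On the convergence of stochastic smoothed multi-level compositional gradient descent ascent. *NeurIPS*, 2025.

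[Zhang et al., 2022] X. Zhang, N. S. Aybat, and M. Gürbüzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. *NeurIPS*, 2022.

[Zhang et al., 2026] S. Zhang, Q. Wu, and J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.

[Zhang et al., 2027] M. Zhang, J. Wu, and S. Zheng. Component complexity of proximal descent-ascent for stochastic compositional minimax optimization. arXiv:2612.50714.

[Zhou, 2026] Q. Zhou. Tight stochastic condition-number dependence in nonconvex-strongly-concave minimax optimization. arXiv:2609.30877.
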